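# Square-Root Thresholds for Sample Size and Community Size in Fair Pseudo-Likelihood Graph Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FCONCORD estimator of Tarzanagh, Balzano and Hero adds a fair community penalty to the CONCORD pseudo-likelihood. We determine how far its model selection guarantee can be improved for Gaussian data, assuming known diagonals and signed incoherence as in the original analysis. Consider graphs with $q$ edges, $p=O(q)$ nodes, fixed maximum degree $d$, condition number at most $3/2$, and edge weights bounded away from zero. When the community penalty is weak, the worst-case sample size $n$ for signed support recovery with the best $\ell_1$ penalty is $q^{1/2-\Theta(1/\log d)}$. Without the community penalty, the lower bound persists even if the true edge set is supplied. The same exponent governs the communities. When both penalties are of order $\sqrt{\log p/n}$, the smallest community must in the worst case have $q^{1/2-\Theta(1/\log d)}$ nodes, however large the sample is. The lower bounds concern this estimator and require a large constant $d$.

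## 1 Introduction

Pseudo-likelihood methods such as SPACE [7] and CONCORD [3] learn a graphical model by regressing each variable on the others under a symmetry constraint. Tarzanagh, Balzano and Hero [11] extended CONCORD to networks whose nodes carry demographic attributes. Their estimator, FCONCORD, has an $\ell_1$ penalty with weight $\rho_1$. A trace penalty with weight $\rho_2$ couples the graph to a fair partition of the nodes.

Their guarantee [11, Theorem 6] takes $\rho_1$ of order $\sqrt{\log p/n}$ and allows $\rho_2$ to be a constant fraction of $\rho_1$. It asks for $n\gtrsim q\log p$, where $q$ is the *total* number of edges. For a connected graph this means more samples than variables. In contrast, columnwise methods need only $O(\log p)$ samples on well-conditioned bounded-degree graphs with edges of constant strength [2]. One might therefore expect that $q$ can be replaced by the degree.

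We show that it cannot, although retuning halves its exponent. Let $\ell$ be the size of the smallest community. For the Gaussian class of Section 3.2, with known diagonals and $\rho_2/\ell$ polynomially small, the smallest penalty that recovers the signed graph in the worst case is
$$
\rho_1\;\asymp\;\sqrt{\frac{\log p}{n}}+q^{\frac12-\Theta(1/\log d)}\Big(\frac1n+\frac{\rho_2}{\ell}\Big),
$$
provided that this quantity is below a small constant. Our contributions in this setting are the following.

- **Recovery with Fewer Samples than Variables:** With a constant $\rho_1$ and a weak trace penalty, $o(\sqrt q)$ samples suffice (Theorem 1).
- **A Lower Bound along the Whole Regularization Path:** On explicit incoherent models of bounded degree, every $\rho_1$ fails when $n\le q^{1/2-O(1/\log d)}$ (Theorem 2). For $\rho_2=0$, fitting on the true edge set also fails (Theorem 3).
- **A Threshold for Community Size:** With the tuning of [11], communities of about $\sqrt q$ nodes are large enough. Polynomially smaller ones can prevent recovery at arbitrarily large sample sizes (Corollary 4).

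Section 2 gives the framework and related work. Section 3 states the results, Section 4 constructs the hard models, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $\|X\|$, $\|X\|_F$ and $\|X\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $J$ for an all-ones matrix. For symmetric matrices, $|X|_r$ is the $\ell_r$ norm of the entries above the diagonal, and
$$\langle X,Y\rangle=\tfrac12\operatorname{tr}(XY),\qquad \{X,Y\}=XY+YX .$$
The form $\langle X,\{M,Y\}\rangle=\operatorname{tr}(XMY)$ is symmetric in its three arguments. For a pair $f=\{i,j\}$, the matrix $e_f$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere.

## 2 Fair Pseudo-Likelihood Graph Selection

### 2.1 Model Framework

Let $y_1,\dots,y_n$ be i.i.d. $N(0,\Sigma)$ in $\mathbb R^p$. Put $S=n^{-1}\sum_\nu y_\nu y_\nu^\top$ and $\bar\Theta=\Sigma^{-1}$. The edge set $\mathcal B$ is the off-diagonal support of $\bar\Theta$. It has $q\ge1$ edges and maximum degree at most $d$. Let $\theta_{\min}=\min_{f\in\mathcal B}|\bar\theta_f|$.

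The nodes are partitioned into communities, the smallest of size $\ell$. The partition matrix $\bar Q$ has entry $1/|\mathcal C|$ when both nodes lie in the community $\mathcal C$, and zero otherwise. Following the consistency analysis in [11, Section 3.1.1], we treat the diagonals of $\bar\Theta$ and $\bar Q$ as known. In the scaling of that analysis, FCONCORD minimizes
$$
F(\Theta,Q)=\tfrac12\operatorname{tr}\big((S+\rho_2Q)\Theta^2\big)+\rho_1|\Theta|_1 \tag{1}
$$
over symmetric $\Theta$ with the diagonal of $\bar\Theta$, and over $Q\in\mathcal N$. The set $\mathcal N$ consists of the matrices satisfying
$$
Q\succeq0,\qquad Q\ge0\ \text{entrywise},\qquad \operatorname{diag}Q=\operatorname{diag}\bar Q, \tag{2}
$$
together with linear demographic parity constraints. Our proofs use only (2), so they hold for any groups and any parity tolerance.

A *solution* is a matrix $\hat\Theta$ that minimizes $F(\cdot,Q)$ for some $Q\in\mathcal N$. This covers global minimizers, local minimizers and stationary points of (1). A solution is *sign-correct* if $\operatorname{sign}\hat\Theta=\operatorname{sign}\bar\Theta$, zeros included.

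### 2.2 Related Work

**Symmetric pseudo-likelihood.** The closest results are those of Peng et al. [7], Khare et al. [3] and [11]. All use a signed incoherence condition of the type in [15]. The first two allow sub-Gaussian data and plug-in diagonals, and require $q=o(\sqrt{n/\log n})$. Lee et al. [4] obtain consistency for a variant that drops the symmetry constraint.

**Degree-based guarantees and negative results.** The bounds for the graphical Lasso [9] and the D-trace estimator [14] depend on the degree. They use a stronger, sign-free incoherence condition and the $\ell_\infty$ operator norm of an inverse Hessian. Meinshausen's example [5] shows inconsistency of the graphical Lasso when incoherence fails. In our examples signed incoherence holds with a fixed margin.

**Techniques.** The upper bound combines the primal-dual witness method [13] with interpolation near $\ell_2$, an idea due to Meyers [6]. The construction uses the classical fact that Hadamard patterns are large Schur multipliers [1]. The accumulation of second-order terms in models with many parameters is familiar from Portnoy [8].

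## 3 Large Sample Properties of FCONCORD

Let $\mathbb S_{\mathcal B}$ be the space of symmetric zero-diagonal matrices supported on $\mathcal B$, and let $P$ be the entrywise projection onto it. Define
$$
L_MX=P\{M,X\},\qquad L=L_\Sigma|_{\mathbb S_{\mathcal B}},\qquad \bar s=\operatorname{sign}(P\bar\Theta),
$$
$$
U=L^{-1}\bar s,\qquad Z=\{\Sigma,U\},\qquad \Gamma=|U|_\infty .
$$
The operator $L$ is the restricted population Hessian $\bar H_{\mathcal B\mathcal B}$ of [11].

**Assumption A**

- **(A1)** The eigenvalues of $\bar\Theta$ lie in $[\tau_1,\tau_2]$, where $0<\tau_1<\tau_2$.
- **(A2)** For some $\delta\in(0,1]$, we have $|Z_f|\le1-\delta$ for every pair $f\notin\mathcal B$.

These are the eigenvalue and incoherence conditions (A2) and (A5) of [11].

### 3.1 Sufficient Conditions

**Theorem 1.** *Suppose the data are Gaussian and Assumption A holds. There are constants $c_0\in(0,1/4]$ and $C_0$, depending only on $\tau_1,\tau_2,\delta$, with the following property. Put $\alpha=\frac12-c_0/\log(2d)$. If*
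$$
C_0d^2\Big[\sqrt{\frac{\log p}{n}}+q^{\alpha}\Big(\frac{\log p}{n}+\frac{\rho_2}{\ell}\Big)\Big]\le\rho_1\le\frac{\theta_{\min}}{2\Gamma}, \tag{3}
$$
*then with probability at least $1-2p^{-2}$ every solution is sign-correct. If $\tau_2\le2\tau_1$, then also $\Gamma\le C_0d^3$.*

For condition number at most two, the last statement removes the factor $\sqrt q$ from the signal condition $\theta_{\min}\gtrsim\rho_1\sqrt q$ of [11], at the price of a factor $d^3$.

### 3.2 Necessary Conditions

Let $\mathcal M_d$ be the class of models with maximum degree at most $d$, $\theta_{\min}\ge1/d$ and $p\le4q$ that satisfy Assumption A with $\tau_1=4/5$, $\tau_2=6/5$ and $\delta=1/2$.

**Theorem 2.** *Fix a sufficiently large $d$ and put $\varepsilon=216/\log d$. There are a constant $c_d>0$ and a sequence of Gaussian models in $\mathcal M_d$, with $q\to\infty$, having the following property.*

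*Let $n\to\infty$, and let $\ell\le q^{1-\varepsilon}$ be even. There is a partition with smallest community size $\ell$, exactly fair for two demographic groups, such that the following holds with probability tending to one. Simultaneously for all $\rho_1\ge0$ and $0\le\rho_2\le\ell q^{-\varepsilon}$, a sign-correct solution can exist only if*
$$
c_d\sqrt{\frac{\log p}{n}}+q^{1/2-\varepsilon}\Big(\frac1n+\frac{\rho_2}{\ell}\Big)\le\rho_1\le4 . \tag{4}
$$

Because the statement is simultaneous, it covers data-driven tuning in this range. The sample-size obstruction also survives when there is no selection to do.

**Theorem 3.** *For the models of Theorem 2, let $\rho_2=0$, $n\to\infty$ and $n\le q^{1/2-\varepsilon}$. Minimize (1) under the additional constraint that $\theta_f=0$ for all pairs $f\notin\mathcal B$. With probability tending to one, no minimizer is sign-correct, for any $\rho_1\ge0$.*

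The case $\rho_1=0$ is the unpenalized refit on the true graph.

### 3.3 The Two Thresholds

Fix $d$ as in Theorem 2 with $\varepsilon<1/4$, and let $q,n\to\infty$. We say that FCONCORD *succeeds* if, uniformly over $\mathcal M_d$, every solution is sign-correct with probability tending to one. It *fails* if, for the models and partitions of Theorem 2, no solution is sign-correct with probability tending to one.

**Corollary 4.** *There is a constant $C_d$ such that the following hold.*

*(a) Suppose $\rho_2\le1$ and $\ell\ge\sqrt q$. A suitable constant $\rho_1$ succeeds if $n\ge C_dq^\alpha\log q$. All values of $\rho_1$ fail if $n\le q^{1/2-2\varepsilon}$.*

*(b) Suppose $\rho_1=a\sqrt{\log p/n}$ and $\rho_2=b\rho_1$, with constants $a\ge C_d$ and $b\in(0,1]$. FCONCORD succeeds if $n\ge q^{2\alpha}\log p$ and $\ell\ge C_dq^\alpha$. It fails if $n\ge q$ and $\ell\le q^{1/2-2\varepsilon}$. It also fails if $n\le q^{1-3\varepsilon}$ and $\ell\ge\sqrt q$.*

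The corollary follows by substitution in (3) and (4), using $\theta_{\min}/(2\Gamma)\ge1/(2C_0d^4)$ on $\mathcal M_d$.

**Remark 5.** Our examples satisfy all of (A1)–(A5) in [11]. In particular, $\|\bar Q\|=1$ and there are at most $p/2$ communities. Part (b) therefore shows that the support conclusion of [11, Theorem 6], with its signal condition read in absolute value, needs a further hypothesis, such as a lower bound on $\ell$. The assumptions of [11] do not relate the partition to the graph, and our construction uses this freedom.

## 4 Construction of the Hard Models

The rows of $L^{-1}$ have bounded Euclidean norm, but their $\ell_1$ norm can be close to $\sqrt q$. Small systematic perturbations on many edges can then add up in one coordinate. We first build a model in which this happens. We then modify it so that the $\ell_1$ penalty is not amplified, which gives incoherence, while the $O(1/n)$ bias and the trace penalty still are.

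### 4.1 A Layered Base Model

Let $D\ge4$ be a power of $4$ and let $k\ge1$. Put
$$N=D^k,\qquad h=3k,\qquad \eta=18/\log D .$$
Let $\mathsf H$ be the Kronecker power of $J_4-2I_4$ of order $D$. It is symmetric, has entries $\pm1$ and row sums $\sqrt D$, and satisfies $\mathsf H^2=DI$.

Take layers $V_0,\dots,V_{h+3}$ with $|V_t|=D^{\lfloor(t+1)/3\rfloor}$ for $t\le h+1$ and $|V_{h+2}|=|V_{h+3}|=N$. Define isometries $O_t:\mathbb R^{V_t}\to\mathbb R^{V_{t+2}}$, and nonnegative matrices $X_t\in\mathbb R^{V_t\times V_{t+1}}$ of unit Frobenius norm, as follows. Here $0\le i<k$ and $\mathbf 1\in\mathbb R^D$.

| $t$ | $O_t$ | $X_t$ is proportional to |
|---|---|---|
| $3i$ | $I_{D^i}\otimes\mathbf 1/\sqrt D$ | $I_{D^i}$ |
| $3i+1$ | $I_{D^i}\otimes\mathbf 1/\sqrt D$ | $I_{D^i}\otimes\mathbf 1^\top$ |
| $3i+2$ | $I_{D^i}\otimes\mathsf H/\sqrt D$ | $I_{D^i}\otimes(J+\mathsf H)$ |

Also set $O_h=O_{h+1}=I_N$ and $X_h=I_N/\sqrt N$.

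Let $c=1/100$, let $c_t=c$ for $t\le h$, and let $c_{h+1}=2c$. Start from independent standard normals $g_0,g_1$ and set, with independent innovations,
$$
g_{t+2}=c_tO_tg_t+N(0,\,I-c_t^2O_tO_t^\top).
$$
Finally, replace the last two layers by $z^\pm=(g_{h+2}\pm g_{h+3})/\sqrt2$. Let $\Sigma_0$ be the resulting covariance, let $\Theta_0=\Sigma_0^{-1}$, and let $V^+$ index the coordinates of $z^+$.

The base graph $\mathcal B_0$ has three kinds of edges:

- the supports of $X_1,\dots,X_h$;
- the off-diagonal support of $\Theta_0$ within $V_0\cup\dots\cup V_{h+1}$;
- for each $i\le N$, the pair $z_i^+z_i^-$ and the four pairs joining $z_i^\pm$ to the $i$th nodes of $V_h$ and $V_{h+1}$.

Some of these edges have weight zero in $\Theta_0$.

**Lemma 6.** *The base model has the following properties.*

*(i) It has $O(N)$ nodes and maximum degree at most $6D$. The off-diagonal support of $\Theta_0$ lies in $\mathcal B_0$, $\|\Theta_0-I\|\le1/24$, and $\Sigma_0$ has unit diagonal.*

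*(ii) There is a symmetric zero-diagonal matrix $A_0$, supported on $\mathcal B_0$ and one further pair, such that $|A_0|_2\le2N^\eta$ and $\{\Sigma_0,A_0\}$ vanishes on $\mathcal B_0$.*

*(iii) The principal submatrices of $\{\Sigma_0,A_0\}$ and $\{\Theta_0,A_0\}$ on $V^+$ are $\kappa_1I/\sqrt N$ and $\kappa_2I/\sqrt N$, for absolute constants $\kappa_1,\kappa_2>0$.*

### 4.2 An Incoherent Lift

Let $m=8D$, and let $\sigma_0=\mathbf 1,\sigma_1,\dots,\sigma_{m-1}\in\{\pm1\}^m$ be orthogonal. By Vizing's theorem [12], a graph of maximum degree $6D$ has a proper edge coloring with $6D+1\le m-2$ colors. Color $\mathcal B_0$ properly using $1,\dots,m-2$.

Fix $j\in\{1,2,3\}$. At every base node, add a pendant edge for each color in $\{1,\dots,m-1\}$ that is missing there. Put $j_e=j$ for the pendant edges of color $m-1$ at nodes of $V^+$. Put $j_e=1$ for all other edges.

Replace each base node $u$ by a block of $m$ nodes, and set $\vartheta_u=(\Theta_0)_{uu}$. Replace the new endpoint $x$ of each pendant edge $e$ by a block of $j_e^2m$ nodes, and set $\vartheta_x=1$. For any edge $e=uv$, put $\beta_e=(\vartheta_u+\vartheta_v)/16$.

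The precision matrix of the model $\mathcal G(k,j)$ has diagonal blocks $\vartheta_uI$. For an edge $e$ of color $\chi$, its off-diagonal block is
$$
\frac{(\Theta_0)_{uv}J+\beta_e\sigma_\chi\sigma_\chi^\top}{m}\quad\text{if }e=uv\in\mathcal B_0,
\qquad
\frac{\beta_e\,\sigma_\chi\mathbf 1^\top}{j_em}\quad\text{if }e\text{ is pendant}.
$$
All other blocks vanish. Let $A=A_0\otimes J_m/m$, padded with zeros on the pendant blocks.

**Lemma 7.** *If $128D^2\le d$, then $\mathcal G(k,j)\in\mathcal M_d$. The matrix $A$ has zero diagonal and satisfies*
$$P\{\Sigma,A\}=0,\qquad |A|_2\le2N^\eta,\qquad |A-PA|_1\le2mN^\eta .$$

### 4.3 The Graph and Its Communities

Let $D$ be the largest power of $4$ with $128D^2\le d$. For large $d$ we have $\log D\ge\frac13\log d$, and hence $4\eta\le\varepsilon<1/2$. Let $k_*\to\infty$ and $N_*=D^{k_*}$. The model of Theorem 2 is the independent union of

- all $\mathcal G(k,j)$ with $k\le k_*$ and $j\le3$;
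- an extra copy $\mathcal G^*$ of $\mathcal G(k_*,1)$;
- $2N_*$ isolated standard normal variables.

It lies in $\mathcal M_d$, and $N_*\le q\le C_dN_*$.

Take the nodes in the $V^+$ blocks of $\mathcal G^*$, add fewer than $\ell$ isolated nodes, and divide them into communities of size $\ell$. All remaining nodes form one *large community*, which contains at least $N_*$ isolated nodes. Every community has even size. Splitting each one equally between two groups makes the partition exactly fair.

## 5 Conclusion

For Gaussian models in $\mathcal M_d$ with known diagonals, the exponent $\frac12-\Theta(1/\log d)$ governs both the sample size that FCONCORD needs and the community size that it tolerates. This cost belongs to the estimator, since thresholded CLIME recovers the same signed graphs from $O_d(\log p)$ samples [2]. The degrees in our examples are very large constants, so the results describe worst-case exponents rather than typical behavior. We have not treated jointly estimated diagonals, thresholded FCONCORD, or the Ising estimator of [11].

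## Appendix

- Appendix A.1 records the optimality conditions.
- Appendix A.2 proves Theorem 1.
- Appendix A.3 proves Lemmas 6 and 7.
- Appendix A.4 computes the second-order bias.
- Appendix A.5 proves Theorems 2 and 3.

### A.1 Preliminaries

Write
$$W_0=S-\Sigma,\qquad W=W_0+\rho_2Q,\qquad w=\|W\|_{\max},\qquad T=\bar\Theta-\rho_1U .$$
For $E\in\mathbb S_{\mathcal B}$, put
$$
G=\{\Sigma+W,T+E\}+\rho_1Z=2I+\{\Sigma,E\}+\{W,T+E\}.
$$
A matrix $T+E$ with the correct signs minimizes $F(\cdot,Q)$ if and only if
$$
PG=LE+L_W(T+E)=0 \tag{5}
$$
and
$$
|G_f-\rho_1Z_f|\le\rho_1\qquad\text{for all pairs } f\notin\mathcal B. \tag{6}
$$
For the constrained problem of Theorem 3, only (5) is required. Within a connected component, both conditions involve only the principal submatrices of that component.

Suppose that $A$ is any symmetric zero-diagonal matrix with $P\{\Sigma,A\}=0$. Then $\langle A,2I+\{\Sigma,E\}\rangle=0$, so (5) gives
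$$
\langle A,\{W,T+E\}\rangle=\langle A-PA,\,G\rangle. \tag{7}
$$

Since $\langle X,LX\rangle=\operatorname{tr}(X\Sigma X)$, the spectrum of $L$ lies in $[2/\tau_2,2/\tau_1]$. In the edge basis, $L_W$ is symmetric with absolute row sums at most $2dw$. Thus $\|L_W\|_{r\to r}\le2dw$ on $\mathbb S_{\mathcal B}$ for every $r$.

Finally, the Hanson–Wright inequality [10] gives, for a fixed matrix $M$ and $0<t\le n$,
$$
\mathbb P\Big(|\operatorname{tr}(MW_0)|>C\|\Sigma\|\,\|M\|_F\sqrt{t/n}\Big)\le2e^{-t}. \tag{8}
$$

### A.2 Proof of Theorem 1

In this subsection $C$ depends only on $\tau_1,\tau_2$.

*Interpolation.* Put
$$\gamma=1/\tau_1+1/\tau_2,\qquad \varrho=\frac{\tau_2-\tau_1}{\tau_2+\tau_1},\qquad c_0=\min\{\tfrac14,\tfrac12\log(1/\varrho)\},\qquad r=1/\alpha .$$
Let $r'$ be the conjugate exponent. The matrix $I-L/\gamma$ has spectral norm at most $\varrho$ and at most $2d$ nonzero entries per row. Its $\ell_\infty$ operator norm is therefore at most $\sqrt{2d}\,\varrho$. The Riesz–Thorin theorem gives
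$$\|I-L/\gamma\|_{r\to r}\le\varrho\,(2d)^{1/2-1/r}=\varrho e^{c_0}\le\sqrt\varrho .$$
By the Neumann series and symmetry, $L^{-1}$ has norm at most $C$ on both $\ell_r$ and $\ell_{r'}$.

*Test matrices.* Define
$$B_f=L^{-1}e_f\quad (f\in\mathcal B),\qquad B_f=e_f-L^{-1}P\{\Sigma,e_f\}\quad(f\notin\mathcal B).$$
The matrix $P\{\Sigma,e_f\}$ is supported on at most $2d$ edges and has $\ell_2$ norm at most $C$. Since $(2d)^{1/r'-1/2}=e^{c_0}$, we get $|B_f|_{r'}\le C$. Hence $|B_f|_2\le C$ and $|B_f|_1\le Cq^\alpha$.

We have $\Gamma\ge|U|_2/\sqrt q\ge\tau_1/2$, so (3) implies $\rho_1\le\tau_2/\tau_1$. For large $C_0$, it follows that $n\ge4\log p$. Condition (3) also gives $|T_{ij}|\le2|\bar\theta_{ij}|$. Thus the absolute row sums and spectral norm of $T$ are at most $C\sqrt d$.

Put $\zeta=\sqrt{\log p/n}$ and $\omega=\rho_2/\ell$. By (8), with probability at least $1-2p^{-2}$,
$$\|W_0\|_{\max}\le C\zeta,\qquad \max_f|\langle B_f,\{W_0,T\}\rangle|\le C\sqrt d\,\zeta .$$

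*The witness.* Work on this event and take any $Q\in\mathcal N$. By (2), $\|Q\|_{\max}\le1/\ell$, so $w\le C\zeta+\omega$. A large $C_0$ makes $dw$ as small as we wish. Then $L+L_W$ is invertible on $\ell_r$, and (5) has a unique solution, which satisfies
$$|E|_r\le C|L_WT|_r\le C\sqrt d\,q^\alpha w .$$
Hölder's inequality gives $|\langle B_f,\{W,E\}\rangle|\le Cdw|E|_r$. Consequently, for large $C_0$,
$$
|\langle B_f,\{W,T+E\}\rangle|\le C\big(\sqrt d\,\zeta+\sqrt d\,q^\alpha\omega+d^{3/2}q^\alpha w^2\big)<\min\{\delta,\tau_1/2\}\,\rho_1 .
$$

For $f\in\mathcal B$, the left side equals $|E_f|$ by (5). Thus $|T+E-\bar\Theta|_\infty<2\Gamma\rho_1\le\theta_{\min}$, and the signs are correct. For $f\notin\mathcal B$, it equals $|G_f|$ by (7), so (6) holds strictly.

It follows that $T+E$ is a minimizer and that every minimizer vanishes on the non-edges. The restricted Hessian $L+L_W$ is positive definite, so the minimizer is unique.

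*The bound on $\Gamma$.* Let a superscript $o$ denote the off-diagonal part. By (A2), $\|Z^o\|_{\max}\le1$. The identity
$$\bar\Theta Z^o\bar\Theta=\{\bar\Theta,U\}-\bar\Theta\,(\operatorname{diag}Z)\,\bar\Theta$$
shows that the left side has at most $d^2+1$ nonzero entries per row. Each is at most $(d+1)\tau_2^2$ in absolute value. Hence $\|Z^o\|\le Cd^3$.

If $\tau_2\le2\tau_1$, write $\Sigma=\frac\gamma2I+M$ with $\|M\|\le\gamma/6$. Then $Z^o=\gamma U+\{M,U\}^o$, and $\|\{M,U\}^o\|\le4\|M\|\|U\|$. Therefore $\Gamma\le\|U\|\le3\|Z^o\|/\gamma\le Cd^3$. ∎

### A.3 Properties of the Construction

#### Proof of Lemma 6

We compute before the final rotation, indexing blocks by layers. Layers of different parity are independent, and
$$(\Sigma_0)_{tt}=I,\qquad(\Sigma_0)_{t+2,t}=c_tO_t,\qquad(\Sigma_0)_{t+4,t}=c_{t+2}c_tO_{t+2}O_t .$$
Expanding the Gaussian density, and omitting terms whose index is out of range, gives the nonzero precision blocks
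$$
(\Theta_0)_{t+2,t}=-\frac{c_t}{1-c_t^2}O_t,\qquad
(\Theta_0)_{tt}=I+\frac{c_t^2}{1-c_t^2}I+\frac{c_{t-2}^2}{1-c_{t-2}^2}O_{t-2}O_{t-2}^\top .
$$
Since $c_t\le1/50$, we get $\|\Theta_0-I\|\le2/49$. A node of $V_t$ has at most $D$ neighbors in each of $V_{t-2},\dots,V_{t+2}$, and at most two among the $z^\pm$. Each $z_i^\pm$ has degree three. This proves (i).

Let $P_t$ restrict a matrix to the support of $X_t$. For $t<h$ we claim that
$$
P_{t+1}\big[(O_tX_t)^\top\big]=\phi_tX_{t+1},\qquad P_t\big[O_t^\top X_{t+1}^\top\big]=\phi_tX_t,\qquad 2^{-1/2}\le\phi_t\le1. \tag{9}
$$
Each $X_t$ is constant on its support. So it suffices that the bracketed matrices be constant on the relevant supports, and the common factor is then $\phi_t=\operatorname{tr}(X_{t+1}O_tX_t)$.

- For $t=3i$ this is immediate, and $\phi_t=1$.
- For $t=3i+1$ it holds because $J+\mathsf H$ has constant row sums.
- For $t=3i+2$ it holds because $\mathsf H(J+\mathsf H)$ has constant diagonal, and $\mathsf H$ equals $1$ on the support of $J+\mathsf H$.

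In the last two cases, $\phi_t^2=(1+D^{-1/2})/2$. This proves (9).

Define $A_0$ by the following blocks and their transposes:
$$
(A_0)_{t,t+1}=x_tX_t\ \ (0\le t\le h),\qquad (A_0)_{h+1,h+2}=x'X_h,\qquad (A_0)_{h,h+3}=x''X_h .
$$
Put $M=\{\Sigma_0,A_0\}$ and $\psi=c\phi_{h-1}x_{h-1}$. Blocks of $M$ between layers of equal parity vanish. By (9), the diagonals of $M_{h+1,h+2}$, $M_{h,h+3}$ and $M_{h,h+1}$ vanish if, respectively,
$$
2x'+cx_h=0,\qquad 2x''+2c(x_h+\psi)=0,\qquad 2x_h+cx'+2cx''+\psi=0 .
$$
These equations are solved by
$$
x_h=1,\qquad x'=-\frac c2,\qquad x''=c\,\frac{1-c^2/2}{1-2c^2},\qquad \psi=-1-\frac{1-c^2/2}{1-2c^2}.
$$

For $1\le t\le h-1$, the condition $P_t[M_{t,t+1}]=0$ reads
$$
2x_t+c\phi_t\big(x_{t+1}+2cx''\mathbb 1_{\{t=h-1\}}\big)+c\phi_{t-1}x_{t-1}=0 .
$$
Solve this successively for $x_{h-2},\dots,x_0$. Induction gives $|x_t|\le300^{h-t}$. Therefore $|A_0|_2\le2\cdot300^{3k}\le2N^\eta$.

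Now rotate. The matrix $A_0$ has zero diagonal and is supported on $\mathcal B_0$ and the single pair $V_0\times V_1$. On the five edges at $z_i^\pm$, the entries of $M$ are linear combinations of equal-parity entries and diagonal entries of $M_{h+1,h+2}$ and $M_{h,h+3}$. They all vanish, which proves (ii).

By parity, the two submatrices in (iii) are the symmetric parts of the $(h+2,h+3)$ blocks before rotation. These blocks are $\kappa_1X_h$ and $\kappa_2X_h$, where
$$
\kappa_1=cx''+2cx'=\frac{3c^4}{2(1-2c^2)},\qquad
\kappa_2=-\frac{cx''}{1-c^2}-\frac{2cx'}{1-4c^2}=\frac{\kappa_1}{(1-c^2)(1-4c^2)} .
$$
Both are positive. ∎

#### Proof of Lemma 7

We have $\beta_e\ge23/192$, while the off-diagonal entries of $\Theta_0$ are at most $8/192$ in absolute value. So each edge block has sign pattern $\sigma_\chi\sigma_\chi^\top$ or $\sigma_\chi\mathbf 1^\top$. All its entries have magnitude at least $1/(25m)\ge1/d$. The maximum degree is at most $m(m+7)\le128D^2$, and there are no isolated nodes.

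We change basis within each block.

- In a base block $u$, use the vectors $\sigma_\chi/\sqrt m$, and call the coordinates $(u,\chi)$.
- In a pendant block, use the normalized all-ones vector and an orthonormal basis of its complement. Call the complementary coordinates *idle*.

Since $P$ keeps or deletes whole blocks, it commutes with this change of basis.

In the new basis, $\bar\Theta$ is a direct sum of three parts. It equals $\Theta_0$ on the coordinates $(u,0)$ and the identity on the idle coordinates. Each base or pendant edge $e=uv$ contributes one further summand
$$
K_e=\begin{pmatrix}\vartheta_u&\beta_e\\ \beta_e&\vartheta_v\end{pmatrix}.
$$
All eigenvalues are thus within $1/24+25/192<1/5$ of $1$.

Let $\bar s^e$ be the part of $\bar s$ on the block of $e$. It lives on the two coordinates of $K_e$, where its off-diagonal entry is $j_em$. On these coordinates, define
$$
U^e=\frac{j_em\det K_e}{\vartheta_u+\vartheta_v}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
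\quad\text{Then}\quad
\{K_e^{-1},U^e\}=j_em\begin{pmatrix}-1/8&1\\1&-1/8\end{pmatrix}. \tag{10}
$$
Hence $LU^e=\bar s^e$ and $U=\sum_eU^e$.

Outside $\mathcal B$, the matrix $Z$ is therefore supported on the diagonal blocks. In the original basis, a pendant block of $Z$ is $-J/(8j_e)$. Every color occurs exactly once at a base node, and $\sum_{\chi\ge1}\sigma_\chi\sigma_\chi^\top=mI-J$. So a base block of $Z$ is
$$-\tfrac18\big(mI-J+(j_e-1)\sigma_{m-1}\sigma_{m-1}^\top\big),$$
where $e$ is its edge of color $m-1$. The off-diagonal entries are at most $3/8$ in absolute value, which proves (A2).

Finally, $A$ equals $A_0$ on the coordinates $(u,0)$ and vanishes elsewhere. Its properties follow from Lemma 6(ii). ∎

### A.4 The Second-Order Bias

From now on, $C$ depends only on $d$. We work in $\mathcal G(k,j)$ with $0\le\rho_1\le4$.

By (10), $\|U\|\le C$. In the new basis, $T$ is block diagonal. It equals $\Theta_0$ on the coordinates $(u,0)$ and $I$ on the idle coordinates, and it is affine in $j$ on the rest. For $y\sim N(0,\Sigma)$ and $\xi=yy^\top-\Sigma$, define
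$$\mu_j=\mathbb E\,\langle L_\xi A,\;L^{-1}L_\xi T\rangle .$$

**Lemma 8.** *For every $\rho_1$, we have $\max_j|\mu_j|\ge m\kappa_1\sqrt N/8$.*

*Proof.* Let $\iota$ be an idle coordinate, with unit vector $\mathbf e_\iota$, in a pendant block attached to $u$. Let $\mathbb S_\iota$ consist of the matrices $\mathbf e_\iota v^\top+v\mathbf e_\iota^\top$ with $v$ supported on block $u$. Then $\mathbb S_{\mathcal B}$ is the orthogonal sum of these spaces and a space $\mathbb S'$ that involves no idle coordinate. The operator $L$ preserves every summand, so $\mu_j$ splits accordingly.

The space $\mathbb S'$, the restriction of $L$ to it, and the law of the non-idle coordinates do not depend on $j$. The contribution of $\mathbb S'$ is linear in $T$, and hence affine in $j$.

On $\mathbb S_\iota$, the operator $L$ acts as $v\mapsto(I+\Sigma_{uu})v$. The components of $L_\xi A$ and $L_\xi T$ correspond to
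$$v=y_\iota\,(Ay)_u\qquad\text{and}\qquad v=y_\iota\,((T+I)y)_u .$$
Here $y_\iota$ is standard normal and independent of the other factors. Only the coordinate $(u,0)$ of $(Ay)_u$ is nonzero. The block $\Sigma_{uu}$ is diagonal, with entry $1$ at that coordinate. Since $A_0$ has zero diagonal, the contribution of $\mathbb S_\iota$ is
$$\tfrac12\big(A_0\Sigma_0(\Theta_0+I)\big)_{uu}=\tfrac14\{\Sigma_0,A_0\}_{uu}.$$

At each $u\in V^+$, the number of idle coordinates is $j^2m$ plus a quantity independent of $j$. Elsewhere it does not depend on $j$. By Lemma 6(iii), $\mu_j$ is an affine function of $j$ plus $j^2m\kappa_1\sqrt N/4$. Hence $\mu_1-2\mu_2+\mu_3=m\kappa_1\sqrt N/2$. ∎

**Lemma 9.** *Let $k\to\infty$ and $n\ge N^{3\eta}$, and put $\zeta=\sqrt{\log N/n}$. With probability tending to one, $\|W_0\|_{\max}\le C\zeta$ and the following holds. Let $0\le\rho_1\le4$, and let $\bar\omega=\|\rho_2Q\|_{\max}$ be at most a small constant. If $E$ solves (5), then $R=\langle A,\{W,T+E\}\rangle$ satisfies*
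$$
|R-\rho_2\langle A,\{Q,T\}\rangle|\le CN^\eta\big(\zeta+\sqrt N(\zeta+\bar\omega)^2\big), \tag{11}
$$
$$
|R+\mu_j/n|\le CN^\eta\big(\zeta+\sqrt N\,\bar\omega\big)+o(\sqrt N/n). \tag{12}
$$
*The event and the bounds are uniform in $\rho_1,\rho_2$ and $Q$.*

*Proof.* Since $T=\bar\Theta-\rho_1U$, it suffices to control random terms that are linear in $T$ at the two matrices $T'\in\{\bar\Theta,U\}$. By (8), with probability tending to one,
$$\|W_0\|_{\max}\le C\zeta,\qquad |\langle A,\{W_0,T\}\rangle|\le CN^\eta\zeta .$$
Both $A$ and $T$ are supported on graphs with bounded degree and $O(N)$ edges. Together with (5), this gives
$$|A|_1\le CN^{1/2+\eta},\qquad |L_WA|_2\le CN^\eta w,\qquad |L_WT|_2+|E|_2\le C\sqrt N\,w .$$
Now (11) follows from $R=\langle A,\{W,T\}\rangle+\langle L_WA,E\rangle$.

Substitute $E=-L^{-1}L_WT-L^{-1}L_WE$ in the last term. With $\Phi=\langle L_{W_0}A,L^{-1}L_{W_0}T\rangle$, the same bounds give
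$$|R+\Phi|\le CN^\eta\big(\zeta+\sqrt N\,\bar\omega+\sqrt N\,\zeta^3\big).$$
Because $n\ge N^{3\eta}$, we have $N^\eta\zeta^3=o(1/n)$.

It remains to compare $\Phi$ with its mean $\mu_j/n$. With $T'$ in place of $T$, write
$$\Phi=n^{-2}\sum_{\nu,\nu'}b(\xi_\nu,\xi_{\nu'}),\qquad b(\xi,\xi')=\langle L_\xi A,L^{-1}L_{\xi'}T'\rangle,\qquad \xi_\nu=y_\nu y_\nu^\top-\Sigma .$$
Bounded degree and Minkowski's inequality give
$$\mathbb E|L_\xi A|_2^4\le CN^{4\eta},\qquad \mathbb E|L_\xi T'|_2^4\le CN^2 .$$
Hence $\mathbb E\,b(\xi_1,\xi_1)^2\le CN^{1+2\eta}$.

Given $\xi_1$, we have $b(\xi_1,\xi_2)=\operatorname{tr}(X\xi_2T')$ with $X=L^{-1}L_{\xi_1}A$. This is a centered Gaussian quadratic form with variance at most $C|X|_2^2$. Thus $\mathbb E\,b(\xi_1,\xi_2)^2\le CN^{2\eta}$.

Terms with $\nu\ne\nu'$ are centered, and two of them are uncorrelated unless they have the same unordered index pair. Therefore
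$$\operatorname{Var}\Phi\le CN^{2\eta}\big(n^{-2}+Nn^{-3}\big)=o(N/n^2).$$
Chebyshev's inequality proves (12). ∎

### A.5 Proofs of the Lower Bounds

Put $\omega=\rho_2/\ell$ and $\omega'=\rho_2/N_*$. Within the large community, the entries of $\rho_2Q$ are at most $\omega'$. For large $q$, the hypotheses give
$$\ell\le N_*^{1-3\eta},\qquad \omega\le N_*^{-4\eta},\qquad \omega'\le\omega N_*^{-3\eta}. \tag{13}$$

Let $k\le k_*$ be the largest integer with $D^{3\eta k}\le n$. Then $k\to\infty$. Put $N=D^k$ and $\zeta=\sqrt{\log N/n}$. We work on the events of Lemma 9 for the three components $\mathcal G(k,j)$, and also for $\mathcal G^*$ when $k=k_*$.

Suppose that $\hat\Theta=T+E$ has the correct signs and satisfies (5). In $\mathcal G(k,1)$, put $X=P\hat\Theta\ne0$. Equation (5) says that $P\{\Sigma+W,\hat\Theta\}=-\rho_1\bar s$. Pair this with $X$ and use $\Sigma+W\succeq0$ to obtain
$$\rho_1|X|_1\le-\langle X,\{\Sigma+W,\operatorname{diag}\bar\Theta\}\rangle\le(3+o(1))\,|X|_1 .$$
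Thus $\rho_1\le4$. By Lemma 8 and (12), one of the three components $\mathcal G(k,j)$ then satisfies
$$
\sqrt N/n\le C|R|+CN^\eta\big(\zeta+\sqrt N\,\omega'\big). \tag{14}
$$

If $k<k_*$, then $n\le CN^{3\eta}$. In this case (14) is incompatible with $|R|\le CN^\eta$. Indeed, the two inequalities would give
$$1\le C\big(N^{4\eta-1/2}+N^{4\eta}\omega'\big)\to0. \tag{15}$$

#### Proof of Theorem 2

Let $\hat\Theta$ be a sign-correct solution. By (6) and (A2), $|G_f|\le2\rho_1$ on every non-edge. Equation (7) and Lemma 7 give
$$|R|\le CN^\eta\rho_1 \tag{16}$$
in each component under consideration. By (15), we must have $k=k_*$ and $N=N_*$. Put $\Lambda=\rho_1+\sqrt N\,\omega'$.

*The noise term.* For two isolated nodes $i,i'$ in the large community, (6) gives $2|S_{ii'}|\le\rho_1+2\omega'$. Fix $i$ and condition on its observations. The $S_{ii'}$ are then at least $N-1$ independent $N(0,S_{ii}/n)$ variables. With probability tending to one, their maximum exceeds $\zeta$. Hence $\zeta\le C\Lambda$.

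*The bias term.* Inequalities (14) and (16) now give $\sqrt N/n\le CN^\eta\Lambda$.

*The community term.* In $\mathcal G^*$, let $Q^0_{uv}=m^{-1}\mathbf 1^\top Q_{uv}\mathbf 1$ for base blocks $u,v$. Then
$$\langle A,\{Q,T\}\rangle=\tfrac12\sum_{u,v}\{\Theta_0,A_0\}_{uv}\,Q^0_{uv}.$$
For $u\in V^+$, entrywise nonnegativity and the prescribed diagonal give $Q^0_{uu}\ge1/\ell$. If $u$ or $v$ lies outside $V^+$, positive semidefiniteness gives $|Q^0_{uv}|\le m/\sqrt{\ell N}$. The absolute entries of $\{\Theta_0,A_0\}$ sum to at most $CN^{1/2+\eta}$. By Lemma 6(iii) and (13), every $Q\in\mathcal N$ therefore satisfies
$$
\langle A,\{Q,T\}\rangle\ge\frac{\kappa_2\sqrt N}{2\ell}-\frac{CN^\eta}{\sqrt\ell}\ge\frac{\kappa_2\sqrt N}{4\ell}.
$$
Combine this with (11) and (16). The term containing $\omega^2$ can be absorbed, since $N^\eta\omega\to0$. We obtain
$$
\sqrt N\,\omega\le CN^\eta\big(\rho_1+\zeta+\sqrt N\,\zeta^2\big)\le CN^{2\eta}(\log N)\,\Lambda .
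$$

By (13), this implies $\sqrt N\,\omega'=o(\Lambda)$, so $\Lambda\le2\rho_1$. We have shown that
$$
\rho_1\ge\frac1C\max\Big\{\zeta,\ \frac{N^{1/2-\eta}}{n},\ \frac{N^{1/2-2\eta}}{\log N}\,\omega\Big\}.
$$
Since $p\asymp q\asymp N$ and $\varepsilon\ge4\eta$, this gives (4) for large $q$. ∎

#### Proof of Theorem 3

Suppose that a constrained minimizer $\hat\Theta=T+E$ is sign-correct. It satisfies (5), so $\rho_1\le4$ and (14) holds with $\omega'=0$. Work in the component supplied by (14), where $w=o(1)$.

For each edge block $e$, equations (10) and (5) give
$$|\langle\bar s^e,E\rangle|=|\langle U^e,L_W(T+E)\rangle|\le Cw\,(1+|E|_\infty).$$
Because the signs are correct, $\langle\bar s^e,\hat\Theta\rangle$ is the $\ell_1$ norm of that block of $\hat\Theta$. Hence
$$|E|_\infty\le C+\max_e\langle\bar s^e,T+E\rangle\le C+Cw|E|_\infty ,$$
and so $|E|_\infty\le C$. It follows that $|G|_\infty\le C$, and (7) gives $|R|\le CN^\eta$.

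By (15), $k=k_*$. Then (14) yields $n\ge N_*^{1/2-\eta}/C$, which exceeds $q^{1/2-\varepsilon}$ for large $q$. This contradicts the hypothesis. ∎
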